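\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pb}{\overline{\mathcal P}}
\def\qed{\hfill$\blacksquare$\smallskip}

\title{\LARGE \bf Convergence of a Risk Sensitive like Filter without Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the models for which the relative entropy robust Kalman filter converges at small tolerance, assuming only that the nominal Kalman error covariance stays away from zero. For a time-invariant model, the distorted Riccati iteration has one limit for all positive definite initial conditions, at every sufficiently small tolerance, if and only if the model is detectable. If the observation noise is nonsingular, the rate is geometric or exactly of order $1/t$, and we identify the two cases. For time-varying models with bounded coefficients, we give a necessary and sufficient condition for bounded solutions that forget their initial covariance at small tolerance.
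\end{abstract}

\section{Introduction}
State space models often contain components that no noise excites, such as a sensor bias, a constant drift or a sinusoid of known frequency. Their coefficients may also change with time. A robust substitute for the Kalman filter should be able to handle these models.

Risk sensitive filters \cite{Whi,HSK} obtain robustness by giving extra weight to large errors. Levy and Nikoukhah \cite{LN} derived a filter of this type from a game, in which each increment of the model may be perturbed within a relative entropy tolerance $c$. Its risk sensitivity parameter is recomputed at every step from the current error covariance.

The convergence of this filter has been studied by the contraction method of \cite{Bou,LZ}. Zorzi and Levy \cite{ZL} state convergence for $c$ below an explicit bound, for time-invariant, reachable and observable models with positive definite noise covariances. Zorzi \cite{Z} treats a family of divergences under reachability and observability. Yi and Zorzi \cite{YZ} allow stabilizable models whose reachable part is observable. For the ordinary Kalman filter, by contrast, it is known that stabilizability can be dropped \cite{dSGG,vH,RQM}. A contraction on the positive definite cone cannot cover unreachable modes on the unit circle, since the limit is then singular and is not approached geometrically.

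There is a second difficulty. The argument in \cite{ZL} treats the risk sensitivity parameters as given, although they depend on the solution. Two solutions are therefore propagated by different mappings. We will see that this matters: the interval of tolerances stated in \cite{ZL} requires an additional condition.

In this paper we replace the structural hypotheses of \cite{ZL} by a condition that is also necessary. Our standing assumption is that the nominal Kalman error covariance stays away from zero. For a time-invariant model with independent noises, any nonzero process noise ensures this. We prove the following for positive definite initial covariances.
\begin{itemize}
\item For a detectable time-invariant model, all solutions converge to one limit when $c$ is below an explicit bound. For an undetectable one, all solutions are unbounded for every $c>0$ (Proposition \ref{main}).
\item With nonsingular observation noise, this convergence is geometric unless the model, after decorrelating its noises, has an unreachable mode on the unit circle. In that case the error is exactly of order $1/t$ (Proposition \ref{rate}).
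\item For bounded time-varying models, an $\ell^2$ form of detectability is necessary and sufficient for the solutions starting in any given compact set to be bounded and to merge at small tolerance. Under uniform detectability, one range of tolerances serves all initial conditions (Propositions \ref{tv} and \ref{global}).
\end{itemize}
The method is to work with a quadratic form on whole trajectories. The link between such forms and risk sensitive Riccati equations is classical \cite{Whi,HSK}, and least squares problems of growing horizon are used for the unstabilizable Kalman filter in \cite{RQM}. Here the form provides an estimate that controls the feedback through the risk sensitivity parameter.

Section \ref{sec:filter} recalls the filter and Section \ref{sec:comp} gives the estimate. Sections \ref{sec:tv} and \ref{sec:conv} treat time-varying and time-invariant models. Section \ref{sec:ex} contains three examples, and the proofs are in the Appendix. We write $\Pb$ for the cone of positive semidefinite $n\times n$ matrices, $\|\cdot\|$ for the operator norm and $M^+$ for the pseudoinverse. The symbol $o(1)$ refers to $t\to\infty$.

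\section{Risk sensitive like filtering}\label{sec:filter}
The nominal model is
\begin{equation}\label{model}
x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t,
\end{equation}
where $x_t\in\mathbb R^n$ and $v_t$ is normalized white Gaussian noise, independent of $x_0$. The four matrix sequences are bounded, and no rank condition is imposed. Independent process and observation noises correspond to $B_tD_t^\top=0$.

Put $g(x)=\log(1-x)+x/(1-x)$ for $0\le x<1$, and $g(x)=+\infty$ for $x\ge1$. For $P\in\Pb$ define
\[
\gamma(\theta,P)=\tfrac12\textstyle\sum_{i}g(\theta\lambda_i(P)).
\]
If $P\neq0$ and $c>0$, the equation $\gamma(\theta,P)=c$ has a unique root $\vartheta_c(P)>0$. Given tolerances $c_t>0$, the filter of \cite{LN,YZ} is
\begin{align}
\hat x_{t+1}&=A_t\hat x_t+K_t(y_t-C_t\hat x_t),\nonumber\\
K_t&=(A_tV_tC_t^\top+B_tD_t^\top)(C_tV_tC_t^\top+D_tD_t^\top)^+,\nonumber\\
V_t&=(I-\theta_tP_t)^{-1}P_t,\qquad \theta_t=\vartheta_{c_t}(P_t),\nonumber\\
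P_{t+1}&=r_t(V_t).\label{iter}
\end{align}
The pseudoinverse extends the recursion to singular $D_tD_t^\top$, and $r_t$ is the Riccati mapping
\begin{multline*}
r_t(V)=\min_K\big[(A_t-KC_t)V(A_t-KC_t)^\top\\
+(B_t-KD_t)(B_t-KD_t)^\top\big].
\end{multline*}
The minimum is in the semidefinite order, and for $V=V_t$ it is attained at $K_t$. This formula shows that $r_t$ is monotone and that
\begin{equation}\label{subhom}
r_t(aV)\preceq a\,r_t(V),\qquad a\ge1 .
\end{equation}

A \emph{solution} is a sequence generated by (\ref{iter}) from some $P_0\succ0$. Let $\bar P_{t+1}=r_t(\bar P_t)$, $\bar P_0=I$, be the nominal Kalman covariance. The standing assumption is
\begin{equation}\tag{N}\label{N}
\inf_{t\ge0}\|\bar P_t\|>0 .
\end{equation}
It holds if $B_tD_t^\top=0$ and $\inf_t\|B_t\|>0$, because then $\bar P_{t+1}\succeq B_tB_t^\top$. If $P_0\succeq\epsilon I$ with $0<\epsilon\le1$, then (\ref{subhom}) and $V_t\succeq P_t$ give
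\begin{equation}\label{lower}
P_t\succeq\epsilon\bar P_t,\qquad t\ge0 .
\end{equation}
Thus (\ref{N}) makes every solution well defined. Set $\chi_c=g^{-1}(2c)$ and $\kappa_c=1/(1-\chi_c)$.

\begin{lemma}\label{theta}
Let $P,Q\in\Pb$ be nonzero.
\begin{enumerate}
\item We have $\chi_c/n\le\vartheta_c(P)\|P\|\le\chi_c$.
\item If $P\preceq aQ+\epsilon I$ with $a>0$ and $\epsilon\ge0$, then
\[
\vartheta_c(Q)\le(a+n\epsilon/\|Q\|)\,\vartheta_c(P).
\]
\end{enumerate}
\end{lemma}

In particular $P_t\preceq V_t\preceq\kappa_{c_t}P_t$. By (\ref{subhom}), $P_t$ therefore has the same range as $\bar P_t$.

\section{Zero-output trajectories and comparison}\label{sec:comp}
Fix a starting time $k$ and a matrix $S\in\Pb$. Let $\mathcal H$ be the Hilbert space of square summable sequences $\xi=(\eta,v_k,v_{k+1},\ldots)$ with $\eta\in\mathbb R^n$. Each $\xi$ generates a deterministic trajectory of (\ref{model}) from $x_k=S^{1/2}\eta$. Let $\Pi_t$ be the orthogonal projector onto
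\[
\mathcal N_t=\{\xi\in\mathcal H:\ y_k=\cdots=y_{t-1}=0\}.
\]
In terms of the trajectory generated by $\Pi_t\xi$, define
\[
L_t\xi=x_t,\qquad M_t\xi=(x_k,\ldots,x_{t-1},0,\ldots)\in\ell^2,
\]
and put
\[
\sigma_{k,t}(S)=\|M_t\|^2,\qquad \sigma_k(S)=\limsup_{t\to\infty}\sigma_{k,t}(S).
\]
Thus $\sigma_{k,t}(S)$ is the largest eigenvalue of the nominal covariance of $(x_k,\ldots,x_{t-1})$ given $y_k,\ldots,y_{t-1}$, when $x_k$ has covariance $S$. If $S'\preceq aS$ with $a\ge1$, each vector $S'^{1/2}\eta'$ equals $S^{1/2}\eta$ for some $\eta$ with $|\eta|^2\le a|\eta'|^2$. Hence
\begin{equation}\label{sigmono}
\sigma_{k,t}(S')\le a\,\sigma_{k,t}(S).
\end{equation}

For weights $\Theta=\diag(\Theta_k,\Theta_{k+1},\ldots)$ with $\Theta_s\in\Pb$, define
\begin{equation}\label{F}
F_{k,t}(S,\Theta)=L_t(I-M_t^*\Theta M_t)^{-1}L_t^*
\end{equation}
whenever $\|M_t^*\Theta M_t\|<1$. The following lemma is the usual correspondence between indefinite forms and Riccati recursions \cite{HSK}, stated so as to allow singular covariances.

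\begin{lemma}\label{rep}
Let $P_k=S$. Suppose that, for $k\le s<t$, the eigenvalues of $P_s\Theta_s$ are less than one and
\begin{equation}\label{weighted}
P_{s+1}=r_s\big((I-P_s\Theta_s)^{-1}P_s\big).
\end{equation}
Then $\|M_t^*\Theta M_t\|<1$ and $P_t=F_{k,t}(S,\Theta)$.
\end{lemma}

Iteration (\ref{iter}) is the case $\Theta_s=\theta_sI$. The next lemma takes the place of the contraction property. It shows that the initial condition is forgotten and bounds the effect of a lasting change of weights.

\begin{lemma}\label{comp}
Let $S,S'\in\Pb$ have the same range, and let $\phi>0$ satisfy $\phi\sigma_k(S)\le1$ and $\phi\sigma_k(S')\le1$. Suppose that $0\preceq\Theta_s,\Theta'_s\preceq\beta I$ for $s\ge k$, where $\beta<\phi$. Then $F_{k,t}(S,\Theta)$ and $F_{k,t}(S',\Theta')$ are defined and bounded for large $t$. If $\delta\ge0$ and $\Theta_s\preceq\Theta'_s+\delta I$ for all large $s$, then
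\[
F_{k,t}(S,\Theta)\preceq\Big(1+\frac{\delta}{\phi-\beta}\Big)F_{k,t}(S',\Theta')+o(1)I .
\]
\end{lemma}

\section{Time-varying models}\label{sec:tv}
Two solutions with the same tolerances \emph{merge} if their difference tends to zero. Lemmas \ref{theta} and \ref{comp} bound the gain of the feedback through $\theta_t$ by $\beta/(\phi-\beta)$. This is less than one when $\beta<\phi/2$.

\begin{lemma}\label{merge}
Assume (\ref{N}), and let $P_t,P'_t$ be solutions with the same tolerances. Suppose that, for some $k$ and $0<\beta<\phi/2$, we have $\phi\sigma_k(P_k)\le1$, $\phi\sigma_k(P'_k)\le1$, and $\theta_t,\theta'_t\le\beta$ for $t\ge k$. Then the two solutions are bounded and merge.
\end{lemma}

Call the model \emph{$\ell^2$-detectable} if $\sigma_0(I)<\infty$. This means that there is a constant $b$, independent of $t$, such that
\[
\sum_{s<t}|x_s|^2\le b\Big(|x_0|^2+\sum_{s<t}|v_s|^2\Big)
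\]
whenever $y_0=\cdots=y_{t-1}=0$.

\begin{proposition}\label{tv}
Under (\ref{N}), the following are equivalent.
\begin{enumerate}
\item The model is $\ell^2$-detectable.
\item For some constant tolerance $c>0$, some solution is bounded.
\item For each $a\ge1$ there is $c_0>0$ such that, for any tolerances $c_t\in(0,c_0]$, all solutions with $a^{-1}I\preceq P_0\preceq aI$ are bounded and merge.
\end{enumerate}
Moreover, along any bounded solution with $\inf_tc_t>0$, every trajectory of the error dynamics $e_{t+1}=(A_t-K_tC_t)e_t$ is square summable.
\end{proposition}

To make the range of tolerances independent of $P_0$, we use a scaled Lyapunov bound, as in \cite{LZ}. A pair $\rho>1$, $\phi>0$ is \emph{admissible} if there is a bounded sequence $\Sigma_t\succ0$ such that
\begin{equation}\label{adm}
r_t(\rho\Sigma_t)\preceq\Sigma_{t+1},\qquad \phi\,\sigma_t(\Sigma_t)\le1,\qquad t\ge0 .
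\end{equation}
For a time-invariant model we require $\Sigma_t=\Sigma$ to be constant. We call the model \emph{uniformly detectable} if some bounded gains $G_t$ make $A_t-G_tC_t$ uniformly exponentially stable; see \cite{AM}.

\begin{lemma}\label{exist}
\begin{enumerate}
\item Admissible pairs exist for every uniformly detectable model and for every detectable time-invariant model. The first condition in (\ref{adm}) implies the second with $\phi$ equal to
\[
\phi_0=(1-\rho^{-1})/\sup\nolimits_t\|\Sigma_t\| .
\]
\item Let the model be time-invariant and observable. Let $\phi_N>0$ satisfy, for every $x_0$,
\begin{equation}\label{phiN}
\phi_N\sum_{s<N}|x_s|^2\le\sum_{s<N}|v_s|^2
\end{equation}
whenever $y_0=\cdots=y_{N-1}=0$. Then $(\rho,\phi_N)$ is admissible for every $\rho>1$. For the models of \cite{ZL}, the constant called $\phi_N$ there is the largest constant in (\ref{phiN}).
\end{enumerate}
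\end{lemma}

\begin{proposition}\label{global}
Assume (\ref{N}), and let $(\rho,\phi)$ be admissible. Suppose that $\sup_t\kappa_{c_t}<\rho$ and that $c_t\le\gamma(\beta,\bar P_t)$ for all large $t$, where $0<\beta<\phi/2$. Then all solutions are bounded and merge.
\end{proposition}

By (\ref{N}), both conditions on the tolerances hold when $\sup_tc_t$ is small enough.

\section{Convergence of the risk sensitive like filter}\label{sec:conv}
From now on the model and the tolerance $c$ are constant. We first identify the limit when the risk sensitivity parameter is held fixed.

\begin{lemma}\label{frozen}
Let $(\rho,\phi)$ be admissible. There is a real analytic function $W:[0,\phi)\to\Pb$ such that $F_{k,t}(S,\theta I)\to W(\theta)$ for every $k$ and every $S\in\Pb$ that satisfies $S\preceq\Sigma$ and has the range of $\bar P_k$. Moreover $\bar P_t\to\bar P:=W(0)$, and for $0\le\theta\le\theta'<\phi$,
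\begin{equation}\label{harnack}
W(\theta)\preceq W(\theta')\preceq\frac{\phi-\theta}{\phi-\theta'}\,W(\theta).
\end{equation}
\end{lemma}

Under (\ref{N}) we have $\bar P\ne0$, so we can define
\[
T(\theta)=\vartheta_c(W(\theta)).
\]
This scalar function is nonincreasing, and it is analytic by the implicit function theorem. The condition $c<\gamma(\phi,\bar P)$ is equivalent to $T(0)<\phi$. When it holds, $T$ maps $[0,T(0)]$ into itself and has a unique fixed point $\theta_*$. A dot denotes differentiation in $\theta$.

\begin{proposition}\label{conv}
Assume (\ref{N}), let $(\rho,\phi)$ be admissible, and suppose that $\kappa_c<\rho$, $c<\gamma(\phi,\bar P)$ and
\begin{equation}\label{slope}
|\dot T(\theta)|<1,\qquad 0\le\theta\le T(0).
\end{equation}
Then every solution converges to $P_*=W(\theta_*)$. Condition (\ref{slope}) holds automatically if $c<\gamma(\phi/2,\bar P)$.
\end{proposition}

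For the models of \cite{ZL}, we may take $\phi=\phi_N$ and $\rho$ arbitrarily large. The interval $c<\gamma(\phi_N,\bar P)$ contains the one stated there, which uses a lower bound for $\bar P$. Section \ref{sec:ex} shows that (\ref{slope}) cannot be omitted and that the factor $1/2$ cannot be increased. We can now state the main result.

\begin{proposition}\label{main}
Consider a time-invariant model satisfying (\ref{N}), for instance any model with $BD^\top=0$ and $B\neq0$.
\begin{enumerate}
\item Let $(A,C)$ be detectable. Choose any admissible pair and put
\[
c_{\rm MAX}=\min\big\{\gamma(\phi/2,\bar P),\ \tfrac12(\rho-1-\log\rho)\big\}>0 .
\]
For $0<c<c_{\rm MAX}$, iteration (\ref{iter}) converges to the same limit from every $P_0\succ0$.
\item If $(A,C)$ is not detectable, iteration (\ref{iter}) is unbounded for every $c>0$ and every $P_0\succ0$.
\end{enumerate}
\end{proposition}

If $DD^\top\succ0$, continuity shows that $P_*$ is a fixed point and that the gain $K_t$ converges. Reachability then determines the speed. To state this, remove the correlation between the noises by setting
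\[
[\tilde A\ \ \tilde B]=[A\ \ B]-BD^\top(DD^\top)^{-1}[C\ \ D].
\]

\begin{proposition}\label{rate}
Let the hypotheses of Proposition \ref{conv} hold, and let $DD^\top\succ0$. If $(\tilde A,\tilde B)$ has no unreachable eigenvalue on the unit circle, every solution converges geometrically. Otherwise, for each solution there are $b_1,b_2>0$ such that
\[
b_1/t\le\|P_t-P_*\|\le b_2/t,\qquad t\ge1 .
\]
\end{proposition}

Finally, consider the family of \cite{Z}, indexed by $\tau\in[0,1]$. Let $\psi(x)=(1-(1-\tau)x)^{-1/(1-\tau)}$, with $\psi(x)=e^x$ for $\tau=1$, and let $g_\tau(x)=\int_0^xs\psi'(s)\,ds$. The filter of index $\tau$ uses $V_t=P_t\psi(\theta_tP_t)$ in (\ref{iter}), where $\tr g_\tau(\theta_tP_t)=c$.

\begin{proposition}\label{tau}
Consider a time-invariant model satisfying (\ref{N}), and fix $\tau\in[0,1]$. If $(A,C)$ is detectable, then for each sufficiently small $c>0$ this iteration converges to the same limit from every $P_0\succ0$. Otherwise it is unbounded for all $c>0$ and $P_0\succ0$.
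\end{proposition}

\section{Examples}\label{sec:ex}
\subsection{A random walk with unknown drift}
Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&0\end{bmatrix},
\]
with $C=[1\ \ 0]$ and $D=[0\ \ 1]$. This model is not stabilizable, so it lies outside \cite{ZL,Z,YZ}. We show that the filter converges for every $c>0$.

Write $x_s=(z_s,b)$. On a zero-output trajectory, $v_s=(z_{s+1}-z_s-b,\,-z_s)$. Hence
\begin{align*}
\sum_{s<N}|v_s|^2&\ge\sum_{s<N}z_s^2+(N-1)b^2-2b(z_{N-1}-z_0)\\
&\ge\tfrac34\sum_{s<N}z_s^2+(N-9)b^2 .
\end{align*}
Taking $N=36$ in Lemma \ref{exist} shows that $(\rho,3/4)$ is admissible for all $\rho>1$. Since $tb^2\le\sum_{s<t}|x_s|^2$, the $(2,2)$ entry of $\bar P_t=L_tL_t^*$ tends to zero. By (\ref{harnack}), $W(\theta)=\diag(1/j,0)$ for some $j=j(\theta)>0$. The fixed point equation for small $\theta$, continued analytically, gives $j^2=(1-\theta)(1-j)$.

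Now $T=\chi_cj$ and $T(0)<j(0)<2/3$. On $[0,2/3]$ we have $1/3<j<1$, and so
\[
|\dot T|=\chi_c\frac{(1-j)^2}{1-(1-j)^2}<\frac45 .
\]
Propositions \ref{conv} and \ref{rate} apply for every $c>0$. All solutions converge, with an error of exact order $1/t$, to
\[
P_*=\diag\Big(\frac{2\kappa_c-1+\sqrt{4\kappa_c^2+1}}{2\kappa_c},\ 0\Big).
\]

\subsection{Assumption (\ref{N}) cannot be dropped}
Let $A$ be the plane rotation by a right angle, $B=0$ and $C=D=I_2$. The model is observable and $\bar P_t\to0$. Start from $P_0^{-1}=\diag(3,1)$. Then
\[
P_t^{-1}=j_tI+(-1)^t\diag(1,-1),\quad j_{t+1}=j_t+1-\theta_t .
\]
Lemma \ref{theta} gives $\theta_t\ge\chi_c(j_t-1)/2$, so $j_t$ is bounded. The difference of the diagonal entries of $P_t$ thus alternates in sign and stays away from zero. The iteration fails to converge for every $c>0$.

\subsection{The factor $1/2$ cannot be increased}
Fix $\nu\in(1/2,1]$. Choose $b>1$ with $\alpha=\nu/b^2>1/2$, and $a\in(0,1)$ with $1/(1+a^2)<\alpha$. Take the state $(x^1,x^2,z)$, where $z\in\mathbb R^{l-1}$ and $l\ge2$, and the model
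\begin{gather*}
x^1_{t+1}=u^1_t,\quad x^2_{t+1}=ax^1_t+\epsilon u^2_t,\quad z_{t+1}=u^3_t,\\
y_t=(x^2_t+\epsilon w^1_t,\ z_t+bw^2_t),
\end{gather*}
with $v_t=(u_t,w_t)$ and $\epsilon>0$. It satisfies all the hypotheses of \cite{ZL}.

On a zero-output trajectory of length $N\ge2$ we have $z_s=-bw^2_s$, $x^2_s=-\epsilon w^1_s$, $x^1_{s+1}=u^1_s$ and $ax^1_0=-\epsilon(w^1_1+u^2_0)$. For small $\epsilon$, (\ref{phiN}) therefore holds with $\phi_N=b^{-2}$, with equality when $z_0$ is the only nonzero state. Choose
\[
c=\tfrac l2\,g(\alpha)<\gamma(\nu\phi_N,BB^\top)\le\gamma(\nu\phi_N,\bar P).
\]
This tolerance lies in the interval stated in \cite{ZL}.

The form $P_t=\diag(1,p_t,I)$ is preserved, with
\[
l\,g(\theta_t)+g(\theta_tp_t)=l\,g(\alpha),\quad p_{t+1}=\frac{a^2}{1-\theta_t}+\epsilon^2 .
\]
So $\theta_{t+1}=U(\theta_t)$ for a decreasing function $U$. As $l\to\infty$ and $\epsilon\to0$, $U$ tends locally uniformly on $(0,1)$ to $\min\{\alpha,(1-\theta)/a^2\}$. This limit has slope $-a^{-2}<-1$ at its fixed point $1/(1+a^2)$.

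Fix $\omega<\alpha$ slightly above that point. For large $l$ and small $\epsilon$ we have $U(\omega)<\omega<U(U(\omega))$. Choose $p_0>0$ so that $\theta_0=\omega$. Since $U\circ U$ is increasing,
\[
\theta_{2i}\ge\omega>U(\omega)\ge\theta_{2i+1},\qquad i\ge0,
\]
and the iteration does not converge.

\section{Conclusion}
When the nominal error covariance stays away from zero, detectability is the exact condition for convergence of the risk sensitive like filter at small tolerance. With nonsingular observation noise, unreachable modes on the unit circle only slow the convergence to order $1/t$. The same comparison estimate gives forgetting of the initial covariance for time-varying models. The bound $c_{\rm MAX}$ is sufficient, but it need not be the exact threshold for a particular model.

\appendix

\subsection{Proof of Lemma \ref{theta}}
Since $g'(x)=x/(1-x)^2$, the function $g$ is increasing and convex, with $g(0)=0$. For $x=\vartheta_c(P)\|P\|$ we have $g(x)\le2c\le ng(x)$. Convexity gives $ng(\chi_c/n)\le2c$, and the first point follows.

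The function $1/\vartheta_c$ is the gauge of the convex set $\{P\in\Pb:\gamma(1,P)\le c\}$, so it is homogeneous and subadditive. It is monotone because the ordered eigenvalues are. Using the first point twice, we get
\[
\frac1{\vartheta_c(P)}\le\frac a{\vartheta_c(Q)}+\frac{n\epsilon}{\chi_c}\le\frac{a+n\epsilon/\|Q\|}{\vartheta_c(Q)} .
\]
\qed

\subsection{Proof of Lemma \ref{rep}}
Let $q$ be a bounded coercive quadratic form on a Hilbert space. For a bounded linear map $X$ into a Euclidean space, call $XX^\sharp$ the $q$-covariance of $X$, where $\sharp$ is the adjoint for the inner product defined by $q$. We use two facts.

(a) Suppose that $XX^\sharp=P$, $\Phi\succeq0$, and the eigenvalues of $P\Phi$ are less than one. Then $q(\xi)-(X\xi)^\top\Phi X\xi$ is coercive. Under this form the covariance of $X$ is $X(I-X^\sharp\Phi X)^{-1}X^\sharp=(I-P\Phi)^{-1}P$.

(b) Restricting $q$ to the kernel of another such map $Y$ changes the covariance of $X$ into the Schur complement $X(I-Y^\sharp(YY^\sharp)^+Y)X^\sharp$.

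We claim that
\[
q_s(\xi)=|\xi|^2-\textstyle\sum_{i=k}^{s-1}x_i^\top\Theta_ix_i
\]
is coercive on $\mathcal N_s$ and gives $x_s$ the covariance $P_s$. This is clear for $s=k$. Suppose it holds for some $s<t$. By (a), $q_{s+1}$ is coercive on $\mathcal N_s$ and gives $x_s$ the covariance $V=(I-P_s\Theta_s)^{-1}P_s$. The coordinate $v_s$ is free in $\mathcal N_s$ and enters $q_{s+1}$ only through $|v_s|^2$. Hence $(x_s,v_s)$ has covariance $\diag(V,I)$. By (b), imposing $y_s=0$ gives $x_{s+1}$ the covariance $r_s(V)$, which proves the claim.

The operator $I-M_t^*\Theta M_t$ represents $q_t$ on $\mathcal N_t$ and is the identity on $\mathcal N_t^\perp$. The claim for $s=t$ is therefore the lemma. \qed

\subsection{Proof of Lemma \ref{comp}}
The operators $M_t$ are uniformly bounded. So are the $L_t$, because $x_t=A_{t-1}x_{t-1}+B_{t-1}v_{t-1}$. Also $\limsup_t\|M_t^*\Theta M_t\|\le\beta/\phi<1$. The same holds for $S',\Theta'$, which proves the first assertion. Below, all operators refer to $S$.

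\emph{Step 1: strong limits.} The subspaces $\mathcal N_t$ decrease, so $\Pi_t$ converges strongly to the projector onto $\mathcal N_\infty=\bigcap_t\mathcal N_t$. If $\xi\in\mathcal N_\infty$, the vectors $M_t\xi$ are bounded truncations of one trajectory. That trajectory is square summable, so $M_t\xi$ converges and $L_t\xi\to0$. If $\xi\perp\mathcal N_\infty$, then $\Pi_t\xi\to0$, so $M_t\xi=M_t\Pi_t\xi\to0$ and likewise $L_t\xi\to0$. Thus $M_t$ converges strongly, and $L_t\to0$ strongly.

Let $X_s$ be the map $\xi\mapsto x_s$. On the $s$th coordinate of $\ell^2$, $M_t^*$ equals $\Pi_tX_s^*$ for $t>s$. Hence $M_t^*$ converges on finitely supported sequences, and by uniform boundedness it converges strongly.

\emph{Step 2: the lasting change.} Choose $s_0$ such that $\Theta_s\preceq\Theta'_s+\delta I$ for $s\ge s_0$. Put $\Theta''_s=\Theta_s$ for $s<s_0$ and $\Theta''_s=\Theta'_s$ otherwise. Let $H_t=I-M_t^*\Theta''M_t$ and $\sigma=\sigma_{k,t}(S)$. For large $t$,
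\begin{align*}
H_t&\preceq I-M_t^*\Theta M_t+\delta M_t^*M_t\\
&\preceq\Big(1+\frac{\delta\sigma}{1-\beta\sigma}\Big)(I-M_t^*\Theta M_t).
\end{align*}
Since $\limsup_t\sigma/(1-\beta\sigma)\le1/(\phi-\beta)$, inversion gives the stated inequality with $F_{k,t}(S,\Theta'')$ on the right.

\emph{Step 3: the initial change.} As the ranges agree, $S'=S^{1/2}E^{-1}S^{1/2}$ for some $E\succ0$. After a linear change of the variable $\eta$, replacing $S$ by $S'$ amounts to replacing $|\eta|^2$ by $\eta^\top E\eta$ in $q_t$. Define a self-adjoint operator $Z$ of finite rank by
\[
\langle\xi,Z\xi\rangle=\eta^\top(E-I)\eta+\sum_{k\le s<s_0}x_s^\top(\Theta''_s-\Theta'_s)x_s .
\]
For large $t$ we then have $F_{k,t}(S',\Theta')=L_t(H'_t)^{-1}L_t^*$, where $H'_t=H_t+\Pi_tZ\Pi_t$ satisfies
\[
H'_t\succeq(1-\beta\sigma_{k,t}(S'))\min\{1,\lambda_{\min}(E)\}\,I .
\]
The resolvent identity gives
\begin{multline*}
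F_{k,t}(S,\Theta'')-F_{k,t}(S',\Theta')\\
=(L_tH_t^{-1}\Pi_tZ)\,\big(\Pi_t(H'_t)^{-1}L_t^*\big).
\end{multline*}
The second factor is bounded. By Step 1 and the Neumann series, $H_t^{-1}\Pi_t$ converges strongly, so $L_tH_t^{-1}\Pi_t\to0$ strongly. Since $Z$ has finite rank, the first factor tends to zero in norm. \qed

\subsection{Proof of Lemma \ref{merge}}
The matrices $P_k$ and $P'_k$ have the same range. Let $d=\limsup_t|\theta_t-\theta'_t|$ and $\delta>d$. By Lemmas \ref{rep} and \ref{comp}, both solutions are bounded and
\begin{equation}\label{close}
P_t\preceq\Big(1+\frac\delta{\phi-\beta}\Big)P'_t+o(1)I .
\end{equation}
By (\ref{N}) and (\ref{lower}), $\inf_t\|P'_t\|>0$. Lemma \ref{theta} thus yields
\[
\theta'_t-\theta_t\le\frac{\beta\delta}{\phi-\beta}+o(1).
\]
Exchanging the solutions and letting $\delta\downarrow d$ gives $d\le\beta d/(\phi-\beta)$, so $d=0$. Hence (\ref{close}) and its counterpart hold for all $\delta>0$, and $P_t-P'_t\to0$. \qed

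\subsection{Proof of Proposition \ref{tv}}
Clearly 3) implies 2). Under 2), Lemma \ref{theta} gives $\underline\theta=\inf_t\theta_t>0$. Lemma \ref{rep} then gives $\underline\theta\,\sigma_{0,t}(P_0)<1$ for all $t$, and 1) follows from (\ref{sigmono}).

Under 1), choose $\phi>0$ with $\phi a\sigma_0(I)\le1$. By (\ref{lower}) and Lemma \ref{theta}, the solutions in 3) satisfy $\theta_t\le a\chi_{c_0}/\inf_s\|\bar P_s\|$. For small $c_0$ this bound is less than $\phi/2$, and Lemma \ref{merge} applies with $k=0$.

For the last assertion, suppose that $e_t$ is in the range of $P_t$, as it is for $t=0$. Since $P_{t+1}\succeq(A_t-K_tC_t)V_t(A_t-K_tC_t)^\top$, the vector $e_{t+1}$ is in the range of $P_{t+1}$, and
\[
e_{t+1}^\top P_{t+1}^+e_{t+1}\le e_t^\top V_t^+e_t=e_t^\top P_t^+e_t-\theta_t|e_t|^2 .
\]
Sum over $t$ and note that $\inf_t\theta_t>0$. \qed

\subsection{Proof of Lemma \ref{exist}}
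1) Put $\bar A_t=A_t-G_tC_t$ and $\bar B_t=B_t-G_tD_t$. Choose $\rho>1$ so that $\sqrt\rho\,\bar A_t$ is uniformly exponentially stable. The recursion
\[
\Sigma_{t+1}=\rho\bar A_t\Sigma_t\bar A_t^\top+\bar B_t\bar B_t^\top+I,\qquad\Sigma_0=I,
\]
is bounded and satisfies the first condition in (\ref{adm}). In the time-invariant case, use a constant gain and the stationary solution.

Now assume that first condition. Run (\ref{weighted}) from $P_k=\Sigma_k$ with any weights $0\preceq\Theta_s\preceq\phi_0I$. If $P_s\preceq\Sigma_s$, the eigenvalues of $P_s\Theta_s$ are at most $1-\rho^{-1}$, so
\begin{equation}\label{super}
(I-P_s\Theta_s)^{-1}P_s\preceq\rho P_s,\qquad P_{s+1}\preceq\Sigma_{s+1}.
\end{equation}
The recursion is thus defined for all $s\ge k$. Lemma \ref{rep} with $\Theta_s=\phi_0I$ gives $\phi_0\sigma_{k,t}(\Sigma_k)<1$.

2) By observability $A-GC$ can be made nilpotent, so $\Sigma$ exists for every $\rho$. Consider a zero-output trajectory of length $t=lN+j$, with $l\ge1$ and $0\le j<N$. One of the disjoint intervals $[iN,iN+j)$, $0\le i\le l$, carries at most a fraction $1/(l+1)$ of $\sum_{s<t}|x_s|^2$. Its complement in $[0,t)$ splits into $l$ blocks of length $N$. Applying (\ref{phiN}) to these blocks gives $\phi_N\sigma_{0,t}(\Sigma)\le(l+1)/l$, which proves admissibility.

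In the notation of \cite{ZL}, with process noise $u$, consider the quadratic form
\[
\sum_{s<N}\big(|u_s|^2+x_s^\top C^\top(DD^\top)^{-1}Cx_s-\phi|x_s|^2\big)
\]
in $(x_0,u)$. Its $u$ block is $\mathcal Q_{\phi I}^{-1}$, and the Schur complement of that block is $\Omega_{\phi I}$. The constant of \cite{ZL} is the supremum of the $\phi$ for which both are positive definite. The middle term of the form is the least energy of an observation noise giving $y_s=0$. This supremum is therefore the largest constant in (\ref{phiN}). \qed

\subsection{Proof of Proposition \ref{global}}
Let $\kappa=\sup_t\kappa_{c_t}<\rho$. If $P_t\preceq a\Sigma_t$, then (\ref{subhom}) and (\ref{adm}) give $P_{t+1}\preceq\max\{1,\kappa a/\rho\}\Sigma_{t+1}$. Also $P_t\succeq F_{0,t}(P_0,0)$, since $V_t\succeq P_t$. By (\ref{sigmono}), $\sigma_0(P_0)$ and $\sigma_0(I)$ are finite, so Lemma \ref{comp} with zero weights gives $F_{0,t}(P_0,0)-\bar P_t\to0$. Hence
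\begin{equation}\label{entry}
\bar P_t-o(1)I\preceq P_t\preceq\Sigma_t\quad\text{for large }t .
\end{equation}
Lemma \ref{theta} now gives $\limsup_t\theta_t\le\limsup_t\vartheta_{c_t}(\bar P_t)\le\beta$. Apply Lemma \ref{merge} with a large $k$ and a slightly larger $\beta$. \qed

\subsection{Proof of Lemma \ref{frozen}}
Take a constant weight $0\preceq\Phi\preceq\phi_0I$, and let $\Sigma^\Phi_t$ solve (\ref{weighted}) from $\Sigma^\Phi_0=\Sigma$. By (\ref{super}), this sequence is well defined and $\Sigma^\Phi_1\preceq\Sigma$. The recursion is monotone in $P_s$, so $\Sigma^\Phi_t$ decreases to a limit. By (\ref{super}) and (\ref{subhom}), $\Sigma^\Phi_k$ has the range of $\bar P_k$.

Let $\Phi=\theta I$ with $0\le\theta<\min\{\phi_0,\phi\}$, and call the limit $W(\theta)$. Lemma \ref{rep} gives $\Sigma^\Phi_t=F_{k,t}(\Sigma^\Phi_k,\theta I)$. Lemma \ref{comp}, used in both directions with $\delta=0$, then gives $F_{k,t}(S,\theta I)\to W(\theta)$.

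For each $\beta<\phi$ and all large $t$, formula (\ref{F}) defines uniformly bounded analytic functions of $\theta$ on the complex disc $|\theta|<\beta$. They converge on a real interval, so by Vitali's theorem they converge on the disc to an analytic function. By the identity theorem, the limit does not depend on $k$ or $S$.

Lemma \ref{comp} with zero weights gives $\bar P_t\to W(0)$. With $\beta=\theta'$, and with $\delta=0$ or $\delta=\theta'-\theta$, it gives the two inequalities in (\ref{harnack}). \qed

\subsection{Proof of Propositions \ref{conv} and \ref{main}}
We compare upper and lower limits, as in the small gain argument for monotone systems \cite{AS}. Let $\theta^-=\liminf_t\theta_t$ and $\theta^+=\limsup_t\theta_t$. The proof of (\ref{entry}) used only admissibility and $\kappa_c<\rho$, so Lemma \ref{theta} gives $\theta^+\le T(0)<\phi$. Fix $\beta\in(T(0),\phi)$, and choose $k$ such that $P_k\preceq\Sigma$ and $\theta_t\le\beta$ for $t\ge k$.

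Apply Lemma \ref{comp} with $\delta=0$ to compare $\theta_t$ with the constants $\theta^++\epsilon$ and $\max\{\theta^--\epsilon,0\}$. Letting $\epsilon\downarrow0$ and using Lemma \ref{frozen}, we get
\begin{equation}\label{sandwich}
W(\theta^-)-o(1)I\preceq P_t\preceq W(\theta^+)+o(1)I .
\end{equation}
Lemma \ref{theta} yields
\[
T(\theta^+)\le\theta^-\le\theta^+\le T(\theta^-).
\]
By (\ref{slope}) this forces $\theta^-=\theta^+=\theta_*$, and (\ref{sandwich}) gives $P_t\to W(\theta_*)$.

Next, (\ref{harnack}) and Lemma \ref{theta} imply $T(\theta')\ge T(\theta)(\phi-\theta')/(\phi-\theta)$ for $\theta'\ge\theta$. Thus, on $[0,T(0)]$,
\[
|\dot T(\theta)|\le\frac{T(\theta)}{\phi-\theta}\le\frac{T(0)}{\phi-T(0)} .
\]
This is less than one if $T(0)<\phi/2$, that is, if $c<\gamma(\phi/2,\bar P)$. Proposition \ref{conv} is proved.

The condition $\kappa_c<\rho$ is equivalent to $2c<\rho-1-\log\rho$. The first point of Proposition \ref{main} therefore follows from Lemma \ref{exist} and Proposition \ref{conv}. If $(A,C)$ is not detectable, there is $x\ne0$ with $Ax=\lambda x$, $Cx=0$ and $|\lambda|\ge1$. With $v=0$, the real or the imaginary part of $x$ generates a zero-output trajectory of infinite energy. The model is then not $\ell^2$-detectable, and Proposition \ref{tv} gives the second point. \qed

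\subsection{Proof of Proposition \ref{rate}}
Replacing $(A,B)$ by $(\tilde A,\tilde B)$ changes neither $r$ nor the zero-output trajectories, so we assume $BD^\top=0$. Put $R_\theta=C^\top(DD^\top)^{-1}C-\theta I$. The iteration is $P_{t+1}=f(P_t,\theta_t)$, where
\[
f(P,\theta)=A(I+PR_\theta)^{-1}PA^\top+BB^\top
\]
is analytic near every point with $P\in\Pb$ and $0\le\theta\|P\|<1$. Its differential is
\begin{equation}\label{df}
df=\Lambda(dP+P^2d\theta)\Lambda^\top,\qquad\Lambda=A(I+PR_\theta)^{-1}.
\end{equation}
The identity $W=f(W,\theta)$ holds for small $\theta$ by construction. Since $\theta_*\|W(\theta_*)\|<1$, it extends analytically to $[0,\theta_*]$. Write $\Lambda_\theta$ for $\Lambda$ at $(W(\theta),\theta)$.

\emph{Step 1: the range of the limit.} By (\ref{harnack}), all $W(\theta)$ have the same range $\mathcal E$. Let $\pi$ be the orthogonal projector onto $\mathcal E^\perp$. The matrix
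\[
Y=W^{1/2}(I+W^{1/2}R_\theta W^{1/2})^{-1}W^{1/2}
\]
is positive semidefinite with range $\mathcal E$, and $W=AYA^\top+BB^\top$. Hence $A\mathcal E\subset\mathcal E$ and $\pi B=0$. Since $\Lambda_\theta=A-AYR_\theta$, we have
\[
\pi\Lambda_\theta=\pi A=\pi A\pi=:\hat A .
\]
In particular $\mathcal E$ is invariant under $\Lambda_\theta$. By (\ref{df}), $\dot W=\Lambda_\theta(\dot W+W^2)\Lambda_\theta^\top$. As $\dot W\succeq0$, iterating gives
\begin{equation}\label{series}
\textstyle\sum_{j\ge1}\Lambda_\theta^jW^2(\Lambda_\theta^j)^\top\preceq\dot W .
\end{equation}
So $\Lambda_\theta$ is stable on $\mathcal E$, and its eigenvalues of modulus at least one are those of $\hat A$.

\emph{Step 2: the spectrum and the lower bound.} Let $\hat P_t$ be the Kalman covariance started at $\bar P+I$. It tends to $\bar P$ by Lemma \ref{comp}. Put $\bar R=C^\top(C\bar PC^\top+DD^\top)^{-1}C$. Iterating the standard identity
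\[
r(\bar P+\Delta)-\bar P=\Lambda_0(I+\Delta\bar R)^{-1}\Delta\Lambda_0^\top,\qquad\Delta\succeq0,
\]
gives
\[
\hat P_t-\bar P=\Lambda_0^t\Big(I+\sum_{j<t}(\Lambda_0^j)^\top\bar R\Lambda_0^j\Big)^{-1}(\Lambda_0^t)^\top .
\]
Suppose that $\Lambda_0x=\lambda x$ with $|x|=1$ and $|\lambda|\ge1$. Then $\pi x\ne0$ by Step 1. The inequality $H^{-1}\succeq xx^*/(x^*Hx)$, valid for $H\succ0$, yields
\[
\hat P_t-\bar P\succeq\frac{|\lambda|^{2t}\,xx^*}{1+\|\bar R\|\sum_{j<t}|\lambda|^{2j}} .
\]
The left side tends to zero, so $|\lambda|=1$. Thus the spectrum of $\hat A$ lies in the closed unit disc. As in (\ref{lower}), $P_t\succeq\epsilon\hat P_t$ for some $\epsilon>0$. If $\hat A$ has an eigenvalue on the circle, we therefore get
\[
\|P_t-P_*\|\ge\|\pi P_t\pi\|\ge\frac{\epsilon|\pi x|^2}{1+\|\bar R\|t}.
\]

These eigenvalues are exactly the unreachable eigenvalues on the circle. Indeed, let $|\lambda|=1$ and $w\neq0$. If $w^*\hat A=\lambda w^*$, then $w^*=w^*\pi$, so $w^*A=\lambda w^*$ and $w^*B=0$. Conversely, these last two equations and $w^*\bar Pw=w^*r(\bar P)w$ imply $C\bar Pw=0$. Then $w^*\Lambda_0=\lambda w^*$, and $\lambda$ is an eigenvalue of $\hat A$ by Step 1.

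\emph{Step 3: an upper bound for $\pi P_t\pi$.} Take $k$ and $\beta$ as in the proof of Proposition \ref{conv}, and $S=P_k$. By (\ref{F}), $\|\pi P_t\pi\|=O(\|\pi L_t\|^2)$. Every trajectory satisfies $\pi x_{s+1}=\hat A\pi x_s$. If $\hat A$ is stable, $\pi L_t$ thus decays geometrically.

In general we predict $\pi x_t$ from its past with small coefficients. Filters of this kind are known from adaptive denoising, see \cite{Ost} and its references, and a simple construction suffices here. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $\hat A$, let $l=\lfloor(t-k)/n\rfloor\ge1$, and put
\[
p(\zeta)=\prod_{j=1}^n\Big(\zeta^l-\frac1l\sum_{i=1}^l\lambda_j^i\zeta^{l-i}\Big).
\]
The $j$th factor vanishes at $\lambda_j$, so $p(\hat A)=0$ by the Cayley--Hamilton theorem. On the unit circle, each factor is bounded by $2$ and differs from $\zeta^l$ by at most $l^{-1/2}$ in the normalized $L^2$ norm. By telescoping and Parseval's identity, the coefficients of $p(\zeta)-\zeta^{nl}$ have Euclidean norm at most $2^nl^{-1/2}$. Applying $p(\hat A)=0$ to $\pi x_{t-nl}$ gives
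\[
|\pi x_t|^2\le\frac{4^n}{l}\sum_{s=k}^{t-1}|x_s|^2 .
\]
Hence $\|\pi L_t\|^2\le4^n\sigma_{k,t}(P_k)/l$, and $\|\pi P_t\pi\|=O(1/t)$.

\emph{Step 4: the remaining blocks.} The function $\vartheta_c$ extends analytically to the symmetric matrices near $P_*$. Let $-\ell$ be its differential at $P_*$. Then $\ell\ge0$ on $\Pb$, and $\ell(\dot W(\theta_*))=|\dot T(\theta_*)|<1$. With $\Lambda=\Lambda_{\theta_*}$, the linearized iteration is
\[
\mathcal L\Delta=\Lambda\big(\Delta-\ell(\Delta)P_*^2\big)\Lambda^\top .
\]
It preserves $\mathcal S=\{\Delta=\Delta^\top:\pi\Delta\pi=0\}$. The powers of $\Lambda$ decay geometrically on $\mathcal E$ and grow at most polynomially on $\mathbb R^n$. So $\Lambda^j\Delta(\Lambda^j)^\top$ decays geometrically for each $\Delta\in\mathcal S$.

Suppose that $\mathcal L\Delta=\zeta\Delta$, with $|\zeta|\ge1$ and $\Delta\ne0$ in the complexification of $\mathcal S$. Then
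\[
\Delta=-\ell(\Delta)\textstyle\sum_{j\ge1}\zeta^{-j}\Lambda^jP_*^2(\Lambda^j)^\top ,
\]
so $\ell(\Delta)\ne0$. Applying $\ell$ and using (\ref{series}) gives $1\le\ell(\dot W(\theta_*))$, a contradiction. Thus $\mathcal L$ is a strict contraction of $\mathcal S$ in some norm $|\cdot|_{\mathcal S}$.

Write $P_t-P_*=\Delta_t+\pi P_t\pi$, with $\Delta_t\in\mathcal S$. Since $P_t\to P_*$, Taylor's formula gives constants $\mu<1$ and $b$ such that
\[
|\Delta_{t+1}|_{\mathcal S}\le\mu|\Delta_t|_{\mathcal S}+b\|\pi P_t\pi\|
\]
for large $t$. By Step 3, $\Delta_t$ decays geometrically if $\hat A$ is stable, and is $O(1/t)$ otherwise. \qed

\subsection{Proof of Proposition \ref{tau}}
The iteration is (\ref{weighted}) with $\Theta_t=\theta_th(\theta_tP_t)$. Here $h(x)=(1-1/\psi(x))/x$ is analytic and positive on $[0,g_\tau^{-1}(c)]$, with $h(0)=1$. We have
\[
g_\tau^{-1}(c/n)\le\theta_t\|P_t\|\le g_\tau^{-1}(c).
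\]
Along a bounded solution the weights are thus uniformly positive definite. Lemma \ref{rep} then gives $\ell^2$-detectability, and detectability follows as in the proof of Proposition \ref{main}.

Conversely, let $(\rho,\phi)$ be admissible. For small $c$ we have $P_t\preceq V_t\preceq\kappa P_t$ with $\kappa=\psi(g_\tau^{-1}(c))<\rho$, so (\ref{entry}) holds. Every solution eventually stays in the compact convex set
\[
\mathcal K=\{P:\ 0\preceq P\preceq\Sigma,\ \tr P\ge\tfrac12\tr\bar P\},
\]
which does not contain $0$. Write $g_\tau(x)=x^2\tilde g(x)$, with $\tilde g$ analytic and $\tilde g(0)=1/2$. The equation for $\theta$ becomes
\[
\sqrt c=\theta\,\big(\tr[P^2\tilde g(\theta P)]\big)^{1/2}.
\]
By the implicit function theorem, the weight is a smooth function of $(\sqrt c,P)$ near $\{0\}\times\mathcal K$, and it vanishes at $c=0$. Its norm and its Lipschitz constant on $\mathcal K$ are therefore $O(\sqrt c)$. Take $c$ so small that the norm is at most $\beta=\min\{\phi_0,\phi/2\}$.

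Consider two solutions. Let $d$ be the diameter of the set of all limit points of their two weight sequences, and let $\Phi$ be one of these points. The sequence $\Sigma^\Phi_t$ in the proof of Lemma \ref{frozen} converges. Apply Lemma \ref{comp} in both directions, from a large starting time and with $\delta\downarrow d$. It shows that every limit point of either solution is within $2\|\Sigma\|d/\phi$ of $\lim_t\Sigma^\Phi_t$. The Lipschitz bound then gives $d\le O(\sqrt c)\,d$, with a constant independent of the solutions. For small $c$ we conclude that $d=0$, so both solutions converge to the same limit. \qed

\begin{thebibliography}{99}
\bibitem{Whi} P. Whittle, \emph{Risk-Sensitive Optimal Control}. Wiley, 1990.
\bibitem{HSK} B. Hassibi, A. H. Sayed and T. Kailath, \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
\bibitem{LN} B. C. Levy and R. Nikoukhah, ``Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance,'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013.
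\bibitem{Bou} P. Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol. 31, 1993.
\bibitem{LZ} B. C. Levy and M. Zorzi, ``A contraction analysis of the convergence of risk-sensitive filters,'' arXiv:1305.1268, 2013.
\bibitem{ZL} M. Zorzi and B. C. Levy, ``On the convergence of a risk sensitive like filter,'' arXiv:1503.07336, 2015.
\bibitem{Z} M. Zorzi, ``Convergence analysis of a family of robust Kalman filters based on the contraction principle,'' arXiv:1705.05286, 2017.
\bibitem{YZ} S. Yi and M. Zorzi, ``Robust Kalman filtering under model uncertainty: the case of degenerate densities,'' arXiv:2108.11266, 2021.
\bibitem{dSGG} C. E. de Souza, M. R. Gevers and G. C. Goodwin, ``Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices,'' \emph{IEEE Trans. Automat. Control}, vol. 31, pp. 831--838, 1986.
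\bibitem{vH} R. van Handel, ``Observability and nonlinear filtering,'' arXiv:0708.3412, 2007.
\bibitem{RQM} J. B. Rawlings, T. Quah and M. A. M\"uller, ``On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective,'' arXiv:2609.18925, 2026.
\bibitem{AM} B. D. O. Anderson and J. B. Moore, ``Detectability and stabilizability of time-varying discrete-time linear systems,'' \emph{SIAM J. Control Optim.}, vol. 19, pp. 20--32, 1981.
\bibitem{AS} D. Angeli and E. D. Sontag, ``Monotone control systems,'' \emph{IEEE Trans. Automat. Control}, vol. 48, 2003.
\bibitem{Ost} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, 2024.
\end{thebibliography}

\end{document}
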